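# Identification and inference for panels with attrition and refreshment samples when no sample is representative

Claude

*Autonomous unpublished manuscript*

## Abstract

Refreshment samples are known to correct nonignorable attrition, provided that the first wave and the refreshment sample represent the population. In practice, both are self-selected. We show that two waves can identify the population even so. Recruitment may depend on a unit's current rank through an arbitrary unknown function. Attrition is additively nonignorable, with the current outcome entering through the same function. The joint distribution is nonparametrically point identified for every population with rank mobility if and only if the elasticity of retention with respect to the recruitment propensity is at most one half. No instrument, population benchmark, or recruitment rate is needed. We give a globally convergent algorithm and a root-$n$ asymptotically normal estimator, which is efficient for scalar data. When attrition is unrestricted, we derive sharp closed-form bounds whose width is controlled by attrition and mobility, however low the recruitment rate.

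## 1 Introduction

A panel survey loses units twice: some refuse to join, and some of those who join drop out later. The second loss is well understood. Hirano et al. (2001) showed that a refreshment sample identifies the joint distribution of two waves when the probability of staying has the additively nonignorable form $G(k_1(z_1)+k_2(z_2))$. Bhattacharya (2008) and Franguridi et al. (2026) developed estimators for this model, and Hoonhout and Ridder (2019) extended it to many waves. Franguridi and Kosenkova (2026) obtained a closed-form estimator from a different separability condition.

These results assume away the first loss, which is often much the larger. They are also asymmetric: the current outcome may affect a panel member's decision to answer, but not a new recruit's. Deng et al. (2013, Section 6) and Franguridi and Kosenkova (2026) both list initial nonresponse as an open problem. Ignoring it can reverse the correction. A self-selected cohort regresses toward the population as it ages, so the stayers may be more representative than the refreshment sample to which they are reweighted.

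Our main contribution is an identification theorem in which neither sample is representative. We assume that both recruitments select on current rank in the same unknown way, and that this selection function also governs the effect of the current outcome on attrition. As in Hirano et al. (2001), the model has a known link and two unrestricted functions. The two models are not nested, and both contain ignorable attrition with representative samples.

Identification holds exactly when an elasticity is at most one half (Theorem 1). In a logit threshold-crossing model, this says that the dropout probability given the outcomes never exceeds one half. The theorem holds in any dimension, with no smoothness, completeness, or mixing-rate conditions on the population. It also yields a test of representativeness that does not require knowing the link (Corollary 1). We then establish just identification and a convergent algorithm (Theorem 2), sharp bounds under arbitrary attrition (Theorem 3), and root-$n$ inference (Theorem 4).

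Several ingredients have precedents. Alho et al. (2017) and Rendtel and Alho (2022) show that an initial bias fades when respondents share the population's transition law. With ignorable attrition and a stationary outcome, our solution is the steady state of their argument. Andrews and Kasy (2019) identify selection on the first of two exchangeable measurements when the second is unselected. We align periods by ranks, as do Athey and Imbens (2006) and, for attrition, Ghanem et al. (2022). A common outcome effect across contacts is used with callback data by Miao et al. (2021).

The new difficulty is that the observed transition law is itself distorted by the unknown selection function. The population is then an invariant law of a nonlinear Markov chain, and such laws need not be unique. The uniqueness conditions of Akian et al. (2007) and Butkovsky (2014) deteriorate with the number of states or with persistence. Doshi et al. (2023) treat finite reversible chains with power weights through a potential function, and the constant one half can be read off the Jacobian in their Lemma 3.4. Our Lemma 2 gives global uniqueness up to this constant for general links and state spaces, without reversibility.

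Section 2 presents the model and the identification results. Section 3 develops the estimator. Section 4 works through a numerical example, and Section 5 concludes. Longer proofs are in the appendices.

## 2 Framework and identification

Let $Z_t\in\mathbb R^d$ collect a unit's variables at dates $t=1,2$, and let $F$ be the population law of $Z=(Z_1,Z_2)$. Let $R_t$ indicate that the unit would join the survey if first approached at date $t$. For a date-1 recruit, let $W$ indicate staying. The panel reveals the law of $(Z_1,W,WZ_2)$ given $R_1=1$. The refreshment sample reveals the law of $Z_2$ given $R_2=1$. Nothing is observed about refusals, not even their number. We assume that participation does not change the answers; see Okubo (2026) for that problem.

The targets are $F$ and a parameter $\theta_0$ defined by
$$\mathbb E_F\,m(Z;\theta_0)=0,\qquad \dim m=\dim\theta .$$

Recruitment depends on a subvector $S_t$ of $Z_t$, possibly all of it, through the unit's *position* $U_t$. We allow two cases.

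* **(a) Ranks.** $S_t$ has a density, and $U_t$ is its rank in the date-$t$ population. For a vector, $U_t$ consists of the rank of the first coordinate, the conditional rank of the second given the first, and so on (Rosenblatt, 1952). The marginal distributions may change arbitrarily between dates.
* **(b) Levels.** $S_1$ and $S_2$ have the same law, which may be discrete, and $U_t=S_t$.

**Assumption 1.** $\mathbb P(R_t=1\mid Z)=c_t\,\rho(U_t)$ for unknown constants $c_1,c_2>0$ and an unknown function $\rho>0$.

**Assumption 2.** $\mathbb P(W=1\mid Z,R_1=1)=G(\eta)$, where
$$\eta=k(Z_1)+\gamma\log\rho(U_2)\in I\quad\text{a.s.}$$
The function $k$ is unknown. The constant $\gamma\ge0$, the nondegenerate interval $I\subseteq\mathbb R$, and the link $G$ are known. The link is a $C^1$ bijection from $\mathbb R$ to $(0,1)$ with $G'>0$.

**Assumption 3 (mobility).** If $1_A(U_1)=1_A(U_2)$ a.s., then $\mathbb P(U_1\in A)\in\{0,1\}$.

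Assumption 1 describes a recruitment protocol that is repeated, possibly with a different success rate. In Assumption 2, $\gamma=0$ is ignorable attrition. Assumption 3 holds whenever $(U_1,U_2)$ has a positive density, however persistent positions are.

**Example 1 (persistent reluctance).** Each unit has a reluctance $V\sim U[0,1]$, independent of $Z$, and joins at date $t$ if $V\le c_t\rho(U_t)$. A panel member stays if $V\le\rho(U_2)e^{k_0(Z_1)+\varepsilon}$, where $k_0$ is arbitrary and $\varepsilon$ is an independent continuous shock with full support. Given $Z$ and $R_1=1$, the ratio $V/(c_1\rho(U_1))$ is uniform. Hence Assumption 2 holds with
$$\gamma=1,\qquad k=k_0-\log(c_1\rho(U_1)),\qquad G(\eta)=\mathbb E\min\{1,e^{\eta+\varepsilon}\}.$$
If $\mathbb P(e^\varepsilon>v)=(1+v)^{-2}$, then $G$ is logistic.

Population ranks are not observed. In case (a), let $X_t$ be the rank of $S_t$ in the distribution of date-$t$ *recruits*. For example, a stayer's $X_2$ is its rank relative to the refreshment sample. In case (b), let $X_t=S_t$. In both cases, $X_t$ is an identified function of $Z_t$.

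**Lemma 1.** *In case (a), suppose that $\mathbb P(R_t=1\mid Z)$ is a positive function of $S_t$. Then Assumption 1 holds if and only if $X_1$ and $X_2$ have the same law under $F$. If so, $X_t=\Psi(U_t)$ for an a.e. invertible map $\Psi$ that does not depend on $t$.*

The proof is in Appendix A.

In either case, then, $X_t$ has one law $\mu$ in the population and one law $g$ among date-$t$ recruits, for both $t$. Put $u=d\mu/dg$. Since $\rho(U_t)\propto1/u(X_t)$, we may absorb a constant into $k$ and write
$$\eta=k(Z_1)-\gamma\log u(X_2).$$
The identity that links the data to the target is
$$\mathbb P(Z\in dz,\,W=1\mid R_1=1)=\frac{G(\eta)}{u(X_1)}\,F(dz).\tag{1}$$

The elasticity of the retention probability with respect to $\rho(U_2)$ is $\gamma G'/G$. Consider the condition
$$\gamma\,\frac{G'(\eta)}{G(\eta)}\le\frac12\qquad\text{for all }\eta\in I.\tag{E}$$
For the logistic link, (E) says that dropout probabilities are at most $1/(2\gamma)$.

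**Theorem 1 (Identification).**

1. *If (E) holds, then under Assumptions 1–3 the law $F$ and the retention probability are point identified, and $\rho$ is identified up to scale.*
2. *If (E) fails, there are two structures with different $F$ that satisfy Assumptions 1–3 and generate the same data. They exist in both cases (a) and (b). In one of them, both samples are representative and attrition is completely at random.*

To see where one half comes from, consider two states. In the population, the flows between them are equal. Among recruits, the flow out of the easily recruited state is larger, and the log ratio of the flows equals the log ratio of the recruitment probabilities. Attrition masks this signal twice, by shrinking the larger flow and inflating the smaller one. Each distortion is at most the elasticity times the signal. The following inequality extends this reasoning to arbitrary dynamics.

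**Lemma 2.** *Suppose that (E) holds and that $X_1,X_2$ have the same law under $F$. Let $h>0$ satisfy $\mathbb E_Fh(X_1)=1$. Let $\eta,\tilde\eta$ be $I$-valued functions of $Z$ such that $\eta-\tilde\eta-\gamma\log h(X_2)$ depends only on $Z_1$. Suppose that $p=G(\eta)/G(\tilde\eta)$ satisfies $\mathbb E_F[p\mid Z_1]=1$, and put $d\tilde F=h(X_1)\,p\,dF$. Then*
$$\mathbb E_{\tilde F}\,h(X_2)^{-1/2}\ \ge\ \mathbb E_{\tilde F}\,h(X_1)^{-1/2},$$
*with equality only if $h(X_1)=h(X_2)$ and $p=1$ a.s.*

*Proof.* Put $\sigma=\sqrt{h(X_2)/h(X_1)}$. If $\gamma>0$, then $e^{(\eta-\tilde\eta)/(2\gamma)}=\sigma b$ for some function $b=b(Z_1)>0$. By (E) and the mean value theorem, $p$ lies between $1$ and $\sigma b$. Thus
$$p=(1-\lambda)+\lambda\sigma b$$
for a random variable $\lambda\in[0,1]$. If $\gamma=0$, then $p$ depends only on $Z_1$, so $p=1$, and the same formula holds with $\lambda=0$ and $b=1$. Substitution verifies the identity
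$$\sigma+\frac p\sigma-2=\frac{p-1}{b}+(1-\lambda)\frac{(\sigma-1)^2}{\sigma}+\lambda\frac{(b-1)^2}{b}.$$

Take conditional expectations given $Z_1$, which removes the first term on the right. Then multiply by $\sqrt{h(X_1)}$ and integrate. Because the marginals are equal,
$$\mathbb E_F\big[\sqrt{h(X_1)}\,\sigma\big]=\mathbb E_F\sqrt{h(X_1)}=\mathbb E_{\tilde F}\,h(X_1)^{-1/2}\le1.$$
Also, $\mathbb E_F[\sqrt{h(X_1)}\,p/\sigma]=\mathbb E_{\tilde F}\,h(X_2)^{-1/2}$. Therefore
$$\mathbb E_{\tilde F}\,h(X_2)^{-1/2}-\mathbb E_{\tilde F}\,h(X_1)^{-1/2}
=\mathbb E_F\Big[\sqrt{h(X_1)}\Big\{(1-\lambda)\frac{(\sigma-1)^2}{\sigma}+\lambda\frac{(b-1)^2}{b}\Big\}\Big]\ge0 .$$

Equality forces $(1-\lambda)(\sigma-1)=\lambda(b-1)=0$, and hence $p=\sigma$. Then $\mathbb E_F[\sigma\mid Z_1]=1$, so
$$\mathbb E_F\big(\sqrt{h(X_1)}-\sqrt{h(X_2)}\big)^2=2-2\,\mathbb E_F[h(X_1)\sigma]=0 .$$
Thus $p=\sigma=1$. ∎

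*Proof of Theorem 1.* For part 1, let $(F,u,k)$ and $(\tilde F,\tilde u,\tilde k)$ generate the same data. They share the maps $Z_t\mapsto X_t$ and the law $g$. Put $h=\tilde u/u$ and $p=G(\eta)/G(\tilde\eta)$. By (1), $d\tilde F=h(X_1)\,p\,dF$. Equality of the first-wave laws gives $\mathbb E_F[p\mid Z_1]=1$. Moreover, $\eta-\tilde\eta-\gamma\log h(X_2)=k(Z_1)-\tilde k(Z_1)$.

Lemma 2 therefore applies. Since $X_1$ and $X_2$ also have the same law under $\tilde F$, it holds with equality. Hence $p=1$ and $h(X_1)=h(X_2)$. Applying Assumption 3 to the sublevel sets of $h$ shows that $h$ is constant, so $h=1$.

Part 2 is proved in Appendix B. ∎

Assumption 3 cannot be dropped. Suppose it fails for a set $A$. Multiply $F$ and divide $\rho$ by a factor that is constant on $A$ and on its complement, and adjust $k$ to keep $\eta$ fixed. The data do not change. Selection on permanent traits thus cannot be undone, although it is harmless for many panel parameters.

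**Example 2 (fixed effects).** Let $\alpha$ be an unobserved permanent trait, and suppose that $U_1$ and $U_2$ have the same law given $\alpha$. Let the recruitment probability given $(Z,\alpha)$ be $c_t\,e(\alpha)\rho(U_t)$, with $e$ and $\rho$ positive, bounded, and unknown. Let Assumption 2 hold given $(Z,\alpha)$. The data are then those of our model for the population reweighted by $e(\alpha)$, and Theorem 1 identifies that population. A moment condition $\mathbb E[m(Z;\theta_0)\mid\alpha]=0$ remains valid under this reweighting. The two-way fixed effects regression with strictly exogenous covariates is one such case.

Lemma 2 also has a consequence that does not require knowledge of $G$ or $\gamma$. Let $\bar\pi(Z_1)=\mathbb P(W=1\mid Z_1,R_1=1)$.

**Corollary 1.** *Suppose that Assumptions 1–3 and (E) hold for some unknown $(G,\gamma,I)$. Then both samples are representative, meaning that $\rho$ is constant, if and only if*
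$$\mathbb E\Big[\frac{W\varphi(S_2)}{\bar\pi(Z_1)}\,\Big|\,R_1=1\Big]=\mathbb E[\varphi(S_2)\mid R_2=1]\quad\text{for all bounded }\varphi.\tag{2}$$

*Proof.* If $\rho$ is constant, attrition is ignorable and (2) is immediate. Conversely, apply Lemma 2 with $h=1/u$ and $\tilde\eta=G^{-1}(\bar\pi(Z_1))\in I$. By (1), $\tilde F$ is the law of the stayers weighted by $1/\bar\pi$. Under $\tilde F$, the law of $X_1$ is $g$, and by (2) so is the law of $X_2$. Equality holds in Lemma 2, and Assumption 3 makes $u$ constant. ∎

Comparisons of stayers with a refreshment sample are usually read as checks on attrition (Deng et al., 2013; see also Franguridi and Kapteyn, 2026). Under (E), the comparison (2) detects every nonconstant $\rho$.

We next construct the solution. Suppose that $k$ depends on $Z_1$ only through $X_1$. Let
$$Q(x,dy)=\mathbb P(W=1,X_2\in dy\mid X_1=x,R_1=1)=q(x,y)\,g(dy).$$
By (1), $F$ is obtained by giving each stayer the weight
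$$w(x,y)=\frac{u(x)}{G(k(x)-\gamma\log u(y))},$$
where $u>0$ and $k$ solve
$$\int wq\;g(dy)=u(x),\qquad\int wq\;g(dx)=u(y),\qquad\int u\,dg=1.\tag{3}$$
Given $u$, the first equation is a monotone scalar equation for each $k(x)$. Let $(Tu)(y)$ be the left side of the second equation evaluated at this $k$.

**Theorem 2 (Existence and computation).** *Suppose that (E) holds on $\mathbb R$. Let $g$ be uniform on a unit cube or have full support on a finite set. Let $q$ be any continuous positive function with $\int q(x,y)\,g(dy)<1$ for all $x$. Then (3) has exactly one solution $(u,k)$, up to null sets, and it is continuous. If $\alpha_i\in(0,1]$, $\sum\alpha_i=\infty$, and $\sum\alpha_i^2<\infty$, the iteration*
$$u_0=1,\qquad u_{i+1}=(1-\alpha_i)u_i+\alpha_i\,Tu_i\tag{4}$$
*converges uniformly to $u$.*

The proof is in Appendix C. When $\gamma=0$, the measure $u\,dg$ is the invariant law of the stayers' transition kernel. For the logistic link with $\gamma=1$ and $I=[0,\infty)$, redefine $G(\eta)=e^{\eta/2}/2$ for $\eta<0$. Then (E) holds on $\mathbb R$, and nothing changes on $I$.

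In case (a) with $Z_t=S_t$ and $I=\mathbb R$, Theorem 2 and Lemma 1 show that the model fits any such data. It is therefore just identified. In particular, two waves cannot reveal $G$ or $\gamma$, so it is useful to know what remains when Assumption 2 is dropped altogether.

**Theorem 3 (Unrestricted attrition).** *Let $Z_t=S_t$, impose only Assumption 1, and suppose that $\sup_xQ1(x)<1$. Put $N=\sum_{j\ge0}Q^j$.*

1. *The identified set for $\mu$ consists of the probability measures equivalent to $g$ such that $dg/d\mu$ is bounded and $\mu Q\le\mu$.*
2. *For bounded $\varphi$, the closure of the identified set for $\mathbb E_F\varphi(X_t)$ is*
$$\Big[\operatorname*{ess\,inf}_{g}\frac{N\varphi}{N1},\ \operatorname*{ess\,sup}_{g}\frac{N\varphi}{N1}\Big].$$
3. *Let $\epsilon=\sup_x(1-Q1(x))$. Let $\delta$ be the infimum over $x,x'$ of the mass of $Q(x,\cdot)\wedge Q(x',\cdot)$. The identified set for $\mu$ has total variation diameter at most $\epsilon/(\epsilon+\delta)$.*

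The proof is in Appendix D. Its matrix counterpart is the eigenvector bound of Courtois and Semal (1984). Since $Z_t$ is a known function of $X_t$, part 2 covers every bounded cross-sectional moment. The worst-case bounds of Manski (1989) become uninformative as the recruitment rate falls. The bound in part 3 does not involve that rate.

## 3 Estimation and inference

We now take $S_t$ to be a scalar in case (a), such as income, while $Z_t$ may contain other variables. We observe independent random samples of $n$ panel recruits and $n_r$ refreshment recruits, with $n/n_r\to\tau\in(0,\infty)$.

**Algorithm.**

1. Compute the empirical CDF $\hat H_1$ of $S_1$ in the first wave and the empirical CDF $\hat H_2$ of $S_2$ in the refreshment sample. For each stayer, set $\hat X_{ti}=\hat H_t(S_{ti})$.
2. Split $[0,1]$ into $J$ equal intervals $B_1,\dots,B_J$. Let $n_{jl}$ count the stayers with ranks in $B_j\times B_l$, and set $\hat q=J^2n_{jl}/n$ on that cell.
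3. Solve (3) for this $J\times J$ table by iteration (4), obtaining weights $\hat w$.
4. Choose $\hat\theta\in\Theta$ to minimize the norm of $n^{-1}\sum_iW_i\,\hat w(\hat X_{1i},\hat X_{2i})\,m(Z_i;\theta)$.

The stayers' weights $\hat w/n$ are positive and sum to one, so the implied estimate of $F$ is a proper distribution. Under the assumptions below, the table satisfies the conditions of Theorem 2 with probability tending to one. Otherwise $\hat\theta$ may be defined arbitrarily.

**Assumption 4.**

1. $k$ depends only on $S_1$, and (E) holds on $\mathbb R$.
2. $q$ is positive and $C^1$ on $[0,1]^2$, and $\int q(x,y)\,dy<1$ for all $x$.
3. $G$ is infinitely differentiable near the range of the true index $\eta$.

**Assumption 5.**

1. $\Theta$ is compact, and $\theta_0$ is the unique root of $\mathbb E_Fm(Z;\theta)$ and is interior.
2. $m$ is twice continuously differentiable in $\theta$, and it is bounded together with these derivatives.
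3. $D=\mathbb E_F\,\partial m(Z;\theta_0)/\partial\theta'$ is nonsingular.
4. $\mathbb E_F[m(Z;\theta_0)\mid X_1=x,X_2=y]$ is $C^1$ on $[0,1]^2$.

**Theorem 4 (Inference).** *Suppose that Assumptions 1, 2, 4, and 5 hold, $J/n^{1/4}\to\infty$, and $J\log n/\sqrt n\to0$. Then*
$$\sqrt n(\hat\theta-\theta_0)\rightsquigarrow \mathcal N\big(0,\ D^{-1}\{\operatorname{Var}\chi_1+\tau\operatorname{Var}\chi_2\}(D^{-1})'\big),$$
*where $\chi_1$ and $\chi_2$ are the functions of a panel observation and a refreshment observation given in (9). If $Z_t=S_t$, then $\hat\theta$ attains the semiparametric efficiency bound.*

The proof is in Appendix E. The choice $J=\lceil n^{1/3}\rceil$ is admissible, and the limit does not depend on $J$.

For a confidence interval, split both samples into a fixed number of equal groups and compute $\hat\theta$ in each. The group estimates are independent and share a normal limit. The usual $t$ interval is therefore asymptotically exact for any coordinate with positive variance (see Ibragimov and Müller, 2010).

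## 4 Numerical illustration

The figures below are population calculations for a constructed example. Let $Z_t$ be a stationary indicator of poverty. The poverty rate is $0.2$, the entry rate is $0.1$, and the exit rate is $0.4$. The nonpoor are recruited with probability $0.12$ and the poor with probability $0.06$. The odds of staying are $4$ for units that are nonpoor at date 2, and $2$ for those that are poor. This is the logistic model with $\gamma=1$, and the attrition rate is $22\%$.

| Method | Poverty rate at date 2 | Entry rate | Exit rate |
|---|---|---|---|
| Population | 0.200 | 0.100 | 0.400 |
| Balanced panel | 0.133 | 0.085 | 0.444 |
| Hirano et al. (2001), logistic link | 0.111 | 0.070 | 0.556 |
| System (3), $\gamma=0$ | 0.160 | 0.085 | 0.444 |
| System (3), $\gamma=1$ | 0.200 | 0.100 | 0.400 |

The stayers are poorer at date 2 than the refreshment sample. The standard correction therefore infers that the poor are more likely to stay, and it moves all three numbers further from the truth.

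With attrition unrestricted, Theorem 3 places the poverty rate in $[0.100,\,0.467]$. The worst-case bounds from the refreshment sample and its recruitment rate are $[0.012,\,0.904]$.

## 5 Conclusion

A refreshment sample need not be representative to be useful. If it is selected in the same way as the first wave, the movement of panel members across ranks carries information about that selection. Attrition driven by the same propensity masks part of this movement, and it can mask all of it only when its elasticity exceeds one half.

The results have three main limits. Point identification takes $G$ and $\gamma$ as given, so applications should vary them and report the bounds of Theorem 3. Discrete selection variables with changing marginals fall outside cases (a) and (b). The asymptotic theory requires a scalar selection variable and a smooth, positive, bounded rank density. Whether further waves identify $\gamma$ is left open.

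## References

Akian, M., Gaubert, S., and Ninove, L. (2007). Multiple equilibria of nonhomogeneous Markov chains and self-validating web rankings. arXiv:0712.0469.

Alho, J., Müller, G., Pflieger, V., and Rendtel, U. (2017). The fade away of an initial bias in longitudinal surveys. Discussion Paper 2017/25, Freie Universität Berlin.

Andrews, I. and Kasy, M. (2019). Identification of and correction for publication bias. *American Economic Review*, 109:2766–2794.

Athey, S. and Imbens, G. W. (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica*, 74:431–497.

Bhattacharya, D. (2008). Inference in panel data models under attrition caused by unobservables. *Journal of Econometrics*, 144:430–446.

Butkovsky, O. (2014). On ergodic properties of nonlinear Markov chains and stochastic McKean–Vlasov equations. *Theory of Probability and Its Applications*, 58:661–674.

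Courtois, P.-J. and Semal, P. (1984). Bounds for the positive eigenvectors of nonnegative matrices and for their approximations by decomposition. *Journal of the ACM*, 31:804–825.

Deng, Y., Hillygus, D. S., Reiter, J. P., Si, Y., and Zheng, S. (2013). Handling attrition in longitudinal studies: The case for refreshment samples. *Statistical Science*, 28:238–256.

Doshi, V., Hu, J., and Eun, D. Y. (2023). Self-repellent random walks on general graphs: Achieving minimal sampling variance via nonlinear Markov chains. *Proceedings of ICML*, PMLR 202. arXiv:2305.05097.

Fermanian, J.-D., Radulović, D., and Wegkamp, M. (2004). Weak convergence of empirical copula processes. *Bernoulli*, 10:847–860.

Franguridi, G., Hahn, J., Hoonhout, P., Kapteyn, A., and Ridder, G. (2026). Raking for estimation and inference in panel models with nonignorable attrition and refreshment. arXiv:2512.13270.

Franguridi, G. and Kapteyn, A. (2026). Testing selection on observables in parametric models with refreshment samples. arXiv:2608.23508.

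Franguridi, G. and Kosenkova, L. (2026). Closed-form estimation and inference for panels with attrition and refreshment samples. *The Econometrics Journal*, 29:405–423. arXiv:2410.11263.

Ghanem, D., Hirshleifer, S., Kédagni, D., and Ortiz-Becerra, K. (2022). Correcting attrition bias using changes-in-changes. arXiv:2203.12740.

Hirano, K., Imbens, G. W., Ridder, G., and Rubin, D. B. (2001). Combining panel data sets with attrition and refreshment samples. *Econometrica*, 69:1645–1659.

Hoonhout, P. and Ridder, G. (2019). Nonignorable attrition in multi-period panels with refreshment samples. *Journal of Business and Economic Statistics*, 37:377–390.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business and Economic Statistics*, 28:453–468.

Manski, C. F. (1989). Anatomy of the selection problem. *Journal of Human Resources*, 24:343–360.

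Miao, W., et al. (2021). A stableness of resistance model for nonresponse adjustment with callback data. arXiv:2112.02822.

Okubo, S. (2026). Identifying panel conditioning with refreshment samples: Sharp bounds and design assumptions. arXiv:2610.01654.

Rendtel, U. and Alho, J. (2022). On the fade-away of an initial bias in longitudinal surveys. Discussion Paper 2022/4, Freie Universität Berlin.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23:470–472.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

# Appendices

## A Proof of Lemma 1

For a law $\lambda$ with a density, let $r_\lambda$ be its rank map. It sends $\lambda$ to the uniform law and is inverted a.e. by the conditional quantile functions. Let $\lambda'$ be equivalent to $\lambda$, and let $\lambda''$ be the image of $\lambda'$ under $r_\lambda$. We claim that
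$$r_{\lambda'}=r_{\lambda''}\circ r_\lambda\quad\text{a.e.}$$
Off a null set, the first $j-1$ coordinates of $S$ and of $r_\lambda(S)$ determine each other. Given them, the $j$th coordinate of $r_\lambda(S)$ is strictly increasing in that of $S$. The two coordinates thus have the same conditional rank under $\lambda'$, which proves the claim.

Take $\lambda$ to be the population law of $S_t$, and $\lambda'$ its law among date-$t$ recruits. Under Assumption 1, $\lambda''$ has density proportional to $\rho$ for both $t$. Hence $X_t=\Psi(U_t)$ with $\Psi=r_{\lambda''}$. Since $U_1$ and $U_2$ are uniform, $X_1$ and $X_2$ have the same law.

Conversely, suppose that $X_1$ and $X_2$ have a common population density $u$. Exchanging the roles of $\lambda$ and $\lambda'$ shows that $U_t$ is a fixed invertible function of $X_t$. Since $X_t$ is uniform among recruits, the recruitment probability is proportional to $1/u(X_t)$. This gives Assumption 1. ∎

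## B Proof of Theorem 1, part 2

If (E) fails, then $\gamma>0$, and by continuity it fails at an interior point $\eta_0$ of $I$. Choose $\delta>0$ such that $[\eta_0-\gamma\delta,\eta_0+\gamma\delta]\subset I$ and
$$\log G(\eta_0+\gamma\delta)-\log G(\eta_0-\gamma\delta)>\delta.\tag{5}$$

Let $Z_t\in\{1,2\}$. For $\beta\in[0,1]$, put $\beta_{12}=\beta_{21}=\beta$ and $\beta_{11}=\beta_{22}=1-\beta$. The first structure has cell probabilities $\beta_{jl}/2$, constant $\rho$, and constant retention probability $G(\eta_0)$.

For the second structure, take $\rho_2/\rho_1=e^\delta$ and $\eta_{jl}=k_j+\gamma\log\rho_l$. Let $k_j$ be the unique value for which
$$P_{jl}=\beta_{jl}\,G(\eta_0)/G(\eta_{jl})$$
sums to one over $l$. Then $\eta_{j1}\le\eta_0\le\eta_{j2}=\eta_{j1}+\gamma\delta$, so all indices lie in $I$. They are continuous in $\beta$.

Put $\mu_j\propto1/\rho_j$. The table $\mu_jP_{jl}$ has equal marginals if
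$$\log G(\eta_{12})-\log G(\eta_{21})=\delta .$$
At $\beta=1$, we have $\eta_{12}=\eta_{21}=\eta_0$, so the left side is zero. At $\beta=0$, we have $\eta_{11}=\eta_{22}=\eta_0$, so it exceeds $\delta$ by (5). Hence equality holds for some $\beta\in(0,1)$.

For this $\beta$, both tables are positive and both structures satisfy Assumptions 1–3. In each, recruits are uniform on $\{1,2\}$ at both dates, and the stayers have cell masses $G(\eta_0)\beta_{jl}/2$. Yet $\mu_1\ne1/2$.

For case (a), spread the two states uniformly over the two halves of $[0,1]$, independently at the two dates. Each structure has equal marginals, so a fixed function of $Z_t$ is a fixed function of its rank. ∎

## C Proof of Theorem 2

**Step 1** (uniqueness). A solution of (3) defines a law with positive density $wq$ relative to $g\otimes g$ and with equal marginals. Two solutions are related as in Lemma 2, with $Z_t=X_t$ and $h=\tilde u/u$, and equality holds there. Thus $h(x)=h(y)$ for almost all $(x,y)$, and $p=1$. It follows that $\tilde u=u$ and $\tilde k=k$.

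**Step 2** (existence). Put $\varrho(y,y')=\max_x|\log q(x,y)-\log q(x,y')|$ and
$$\mathcal U=\Big\{u>0:\ \int u\,dg=1,\ \ u(y)\le e^{2\varrho(y,y')}u(y')\text{ for all }y,y'\Big\}.$$
This set is convex and contains $1$. Its members are equicontinuous and uniformly bounded above and away from zero, so it is compact in the uniform norm.

Fix $u\in\mathcal U$ and $x$. As $k$ increases, $\int q(x,y)/G(k-\gamma\log u(y))\,g(dy)$ falls strictly from $\infty$ to $\int q(x,y)\,g(dy)<1$. It therefore equals one at a unique $k_u(x)$, which is continuous in $x$. Monotonicity gives $\|k_u-k_{u'}\|_\infty\le\gamma\|\log u-\log u'\|_\infty$. Hence $T$ is continuous on $\mathcal U$, and $\int Tu\,dg=1$.

By (E), replacing $y$ with $y'$ changes $\log G(k_u(x)-\gamma\log u(y))$ by at most
$$\tfrac12|\log u(y)-\log u(y')|\le\varrho(y,y').$$
It changes $\log q(x,y)$ by at most $\varrho(y,y')$ as well. Thus $Tu\in\mathcal U$, and Schauder's theorem gives a fixed point $u^*$.

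**Step 3** (convergence). On $\mathcal U$, define the continuous functionals
$$\mathcal V(u)=1-\int\sqrt{uu^*}\,dg,\qquad\mathcal E(u)=\int\sqrt{u^*/u}\;(Tu-u)\,dg .$$
Both are nonnegative and vanish only at $u^*$. For $\mathcal V$, this is the Cauchy–Schwarz inequality. For $\mathcal E$, it is Lemma 2 with $F$ defined by $u^*$, $h=u/u^*$, and $\tilde\eta=k_u(x)-\gamma\log u(y)$.

The iterates stay in $\mathcal U$, so Taylor's theorem gives
$$\mathcal V(u_{i+1})\le\mathcal V(u_i)-\tfrac12\alpha_i\mathcal E(u_i)+C\alpha_i^2 .$$
Hence $\mathcal V(u_i)$ converges and $\sum\alpha_i\mathcal E(u_i)<\infty$. Along a subsequence $\mathcal E(u_i)\to0$, and by compactness that subsequence tends to $u^*$. So $\mathcal V(u_i)\to0$, and compactness gives $u_i\to u^*$. ∎

## D Proof of Theorem 3

**Step 1** (the identified set). Recruitment at date 1 depends only on $X_1$, so the population transition kernel $P$ dominates $Q$. Hence $\mu=\mu P\ge\mu Q$. The density $dg/d\mu$ is proportional to a positive probability, so it is positive and bounded.

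Conversely, take any such $\mu$ and put $\nu=\mu-\mu Q$. Its mass is $|\nu|=\int(1-Q1)\,d\mu>0$. Define
$$P(x,\cdot)=Q(x,\cdot)+(1-Q1(x))\,\nu/|\nu| .$$
Then $\mu P=\mu$. Take the population $\mu(dx)P(x,dy)$, recruitment proportional to $dg/d\mu$, and retention probability $dQ(x,\cdot)/dP(x,\cdot)$. This structure reproduces the data and satisfies Assumption 1, using Lemma 1 in case (a).

**Step 2** (the bounds). Since $\mu Q^j\to0$, we have $\mu=\nu N$ with $\nu\ll g$. Therefore
$$\int\varphi\,d\mu=\frac{\int N\varphi\,d\nu}{\int N1\,d\nu},$$
which lies in the stated interval.

For sharpness, take $d\nu=(1_A+s)\,dg$ with $s>0$, and let $\mu\propto\nu N$. The true structure implies $gQ\ll g$, so $\mu$ satisfies the conditions of part 1. Choose $A$ of positive measure on which $N\varphi/N1$ is close to an endpoint, and let $s\to0$. The identified set is convex, so all intermediate values occur.

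**Step 3** (the diameter). Let $\mu$ and $\tilde\mu$ belong to the identified set and be at distance $s>0$. Write $\mu=\mu\wedge\tilde\mu+sa$ and $\tilde\mu=\mu\wedge\tilde\mu+s\tilde a$ for probability measures $a,\tilde a$. Then
$$|aQ\wedge\tilde aQ|=\inf_B\iint\{Q(x,B)+Q(x',B^c)\}\,a(dx)\,\tilde a(dx')\ge\delta .$$
Consequently,
$$1-s=|\mu\wedge\tilde\mu|\ge|\mu Q\wedge\tilde\mu Q|\ge(1-s)(1-\epsilon)+s\delta,$$
which gives $s\le\epsilon/(\epsilon+\delta)$. ∎

## E Proof of Theorem 4

In Steps 1–3, $m$ denotes one component of $m(Z;\theta_0)$. For a bounded function $\zeta$ of $Z$, put
$$q_\zeta(x,y)=q(x,y)\,\mathbb E_F[\zeta\mid X_1=x,X_2=y].$$
Selection depends only on $(X_1,X_2)$, so this conditional mean is the same among stayers. For a kernel on $[0,1]^2$, let $\|\cdot\|_{\rm op}$ be its operator norm on $L^2[0,1]$.

**Step 1** (invertibility of the linearized system). Put $a=\log u$, $v=(a,k)$, and $\ell=(G'/G)(\eta)$. Define
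$$M_1(v,q)(x)=\int wq\,dy-e^{a(x)},\qquad M_2(v,q)(y)=\int wq\,dx-e^{a(y)}+\int e^a-1 .$$
Since $\int M_2-\int M_1=\int e^a-1$, system (3) is equivalent to $M=0$.

By Theorem 2, the true $v$ is continuous. Hold the functions of the integration variable fixed, and view the first two equations in (3) as scalar equations for $k(x)$ and $a(y)$. Their derivatives are $-\int wq\ell\,dy$ and $-\int wq(1-\gamma\ell)\,dx$, both bounded away from zero. The implicit function theorem shows that $v$ is $C^1$.

For a direction $\delta=(\alpha,\kappa)$, put
$$\xi=\alpha(X_2)-\alpha(X_1),\qquad\beta=\gamma\alpha(X_2)-\kappa(X_1).$$
The derivative of $w$ is $\dot w[\delta]=w\{\alpha(X_1)+\ell\beta\}$. The derivative $A$ of $M$ in $v$ is
$$(A\delta)_1(x)=u(x)\,\mathbb E_F[\ell\beta\mid X_1=x],$$
$$(A\delta)_2(y)=u(y)\,\mathbb E_F[\ell\beta-\xi\mid X_2=y]+\mathbb E_F\,\alpha(X_1).$$
Thus $A$ is an invertible multiplication operator, given by the two scalar derivatives above, plus an integral operator with a $C^1$ kernel. By the Fredholm alternative, it is invertible on both $L^2$ and $L^\infty$ if it is injective on $L^2$.

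Suppose that $A\delta=0$, and take all expectations under $F$. Integrating both components gives $\mathbb E\alpha(X_1)=0$. Hence
$$\mathbb E[\ell\beta\mid X_1]=0,\qquad\mathbb E[\ell\beta-\xi\mid X_2]=0 .$$
Multiply the second identity by $\alpha(X_2)$. The first identity and equality of the marginals give $\mathbb E\ell\beta\xi=\frac12\mathbb E\xi^2$. Since $\beta-\gamma\xi$ depends only on $X_1$, we also have $\mathbb E\ell\beta^2=\gamma\,\mathbb E\ell\beta\xi$. Therefore
$$0\le\mathbb E\,\ell(\beta-\gamma\xi)^2=\gamma\,\mathbb E\big[(\gamma\ell-\tfrac12)\xi^2\big]\le0,$$
so $\beta=\gamma\xi$.

If $\gamma=0$, then $\mathbb E\xi^2=2\,\mathbb E\ell\beta\xi=0$. If $\gamma>0$, the last display also gives $\ell\beta=\xi/2$. Then $\mathbb E[\xi\mid X_1]=0$, and $\mathbb E\xi^2=-2\,\mathbb E[\alpha(X_1)\xi]=0$. In both cases $\alpha$ is constant, hence zero, and then $\kappa=0$.

**Step 2** (a deterministic expansion). Let $\hat q=q+\Delta$ and $\hat q_m=q_m+\Delta_m$ be any perturbations that are small in the uniform norm. The implicit function theorem in $L^\infty$ gives a solution $\hat v=v+\delta$ of $M(\hat v,\hat q)=0$ with $\|\delta\|_\infty=O(\|\Delta\|_\infty)$. It is the only solution, because Step 1 of Appendix C uses only positivity of the kernel.

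Both $w$ and $w\ell$ have the form $e^{a(x)}\Upsilon(k(x)-\gamma a(y))$, with $\Upsilon$ smooth near a compact interval. Extend $\Upsilon$ to a smooth periodic function. Its absolutely convergent Fourier series expresses $w$ and $w\ell$ as sums of products of a function of $x$ and a function of $y$, with summable uniform norms. Pointwise multiplication by $w$ or $w\ell$ is therefore bounded in $\|\cdot\|_{\rm op}$.

Write
$$0=M(\hat v,\hat q)=A\delta+\Big(\int w\Delta\,dy,\ \int w\Delta\,dx\Big)+\mathcal R .$$
The remainder consists of the marginal integrals of $\dot w[\delta]\Delta$ and $(\hat w-w-\dot w[\delta])\hat q$, together with the quadratic remainder of $e^a$. Since $|\hat w-w-\dot w[\delta]|\le C(|\delta(x)|^2+|\delta(y)|^2)$,
$$\|\mathcal R\|_2\le C(\|\delta\|_\infty+\|\Delta\|_\infty)\|\delta\|_2,\qquad\|\mathcal R\|_1\le C(\|\delta\|_2+\|\Delta\|_{\rm op})\|\delta\|_2 .$$
The first bound and Step 1 give $\|\delta\|_2\le C\|\Delta\|_{\rm op}$. The second then gives $\|\mathcal R\|_1\le C\|\Delta\|_{\rm op}^2$.

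Let $(\phi_1,\phi_2)$ be the unique solution of the adjoint equation
$$\int\phi_1\,(A\delta')_1+\int\phi_2\,(A\delta')_2=-\iint\dot w[\delta']\,q_m\qquad\text{for all }\delta'\in(L^2)^2.\tag{6}$$
This is a second-kind system with $C^1$ multipliers, kernel, and right side, so $\phi_1$ and $\phi_2$ are $C^1$. Put $\phi(x,y)=\phi_1(x)+\phi_2(y)$.

Expand $\iint\hat w\hat q_m$ in the same way as $M$, and use (6) and $\iint wq_m=0$. This yields
$$\iint\hat w\,\hat q_m=\iint w\,\Delta_m+\iint w\phi\,\Delta+O\big(\|\Delta\|_{\rm op}^2+\|\Delta_m\|_{\rm op}^2\big).\tag{7}$$

**Step 3** (the sample tables). For $\zeta\in\{1,m\}$, let $\hat q_\zeta$ be the table of the Algorithm with stayer $i$ counted with weight $\zeta(Z_i)$. Put $\Delta_\zeta=\hat q_\zeta-q_\zeta$. Ranks are invariant to increasing transformations, so we may take $S_t=X_t$.

We first bound $\Delta_\zeta$. Condition on all $X_{1i}$ and on the refreshment sample, which fixes the cells. Each row contains $n/J+O(1)$ panel members. The length of each column is a sum of $n_r/J+O(1)$ uniform spacings. By binomial tail bounds, these lengths are uniformly $J^{-1}\{1+O_p(\sqrt{J\log n/n})\}$. All cell boundaries lie within $O_p(n^{-1/2})$ of the regular grid. Since $q_\zeta$ is Lipschitz, the conditional mean of $\Delta_\zeta$ is uniformly $O_p(J^{-1}+\sqrt{J\log n/n})$.

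The operator norm of the centered part is $J/n$ times the norm of a sum of $n$ independent, bounded, centered $J\times J$ matrices. Both variance matrices of this sum have norm at most some $\varsigma^2=O_p(n/J)$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) bounds the probability that the sum has norm at least $s$ by $2J\exp\{-s^2/(2\varsigma^2+Cs)\}$. Hence
$$\|\Delta_\zeta\|_{\rm op}=O_p\big(J^{-1}+\sqrt{J\log n/n}\big)=o_p(n^{-1/4}).$$
Each cell total has conditional variance $O_p(n/J^2)$, uniformly over cells. The scalar Bernstein inequality and a union bound give $\|\Delta_\zeta\|_\infty=o_p(1)$.

We next treat the linear terms in (7) by integration by parts, as in Fermanian et al. (2004). Let $K$ and $\hat K$ be the integrals of $q_\zeta$ and $\hat q_\zeta$ over $[0,x]\times[0,y]$. Define
$$K_n(x,y)=\frac1n\sum_iW_i\,\zeta(Z_i)\,1\{X_{1i}\le x,\,X_{2i}\le y\},$$
$$\Gamma_n=K_n-K-(\hat H_1(x)-x)\,\partial_xK-(\hat H_2(y)-y)\,\partial_yK .$$
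At a grid point $(x,y)$, $\hat K$ equals $K_n$ evaluated at the corresponding sample quantiles, up to $O(1/n)$. Uniformly, these quantiles are $x-(\hat H_1(x)-x)+o_p(n^{-1/2})$ and the analogous expression in $y$. Asymptotic equicontinuity of the empirical processes gives $\hat K-K=\Gamma_n+o_p(n^{-1/2})$ on the grid.

This extends uniformly to $[0,1]^2$. Indeed, $\hat K$ is bilinear on each cell, bilinear interpolation of $K$ has error $O(J^{-2})=o(n^{-1/2})$, and $\sqrt n\,\Gamma_n$ is asymptotically equicontinuous.

Let $\omega\in\{w,w\phi\}$. It has continuous first and mixed derivatives, so $\iint\omega\Delta_\zeta=L(\hat K-K)$, where
$$L(\Gamma)=(\omega\Gamma)(1,1)-\int(\Gamma\,\partial_x\omega)(x,1)\,dx-\int(\Gamma\,\partial_y\omega)(1,y)\,dy+\iint\Gamma\,\partial_{xy}\omega .$$
The functional $L$ is bounded in the uniform norm. For bounded $b$ with $b(1)=0$, integration by parts in $y$ gives $L(b(x)\,\partial_xK)=-\iint b(x)\,q_\zeta\,\partial_x\omega$. The symmetric formula holds in the other variable.

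Write $\mathbb G_n$ and $\mathbb G_r$ for the sample mean minus the expectation in the panel and the refreshment sample. Let $X^r$ be a refreshment unit's rank. We obtain
$$\iint\omega\Delta_\zeta=\mathbb G_n\Big[W\zeta\omega+\iint_{x\ge X_1}q_\zeta\,\partial_x\omega\Big]+\mathbb G_r\Big[\iint_{y\ge X^r}q_\zeta\,\partial_y\omega\Big]+o_p(n^{-1/2}).\tag{8}$$

**Step 4** (asymptotic normality). Define, componentwise,
$$\begin{aligned}\chi_1&=W\,w(X_1,X_2)\{m+\phi(X_1,X_2)\}+\iint_{x\ge X_1}\{q_m\,\partial_xw+q\,\partial_x(w\phi)\},\\ \chi_2&=\iint_{y\ge X^r}\{q_m\,\partial_yw+q\,\partial_y(w\phi)\}.\end{aligned}\tag{9}$$
The sample moment at $\theta_0$ equals $\iint\hat w\hat q_m$. By (7) and (8), it is $\mathbb G_n\chi_1+\mathbb G_r\chi_2+o_p(n^{-1/2})$.

By Step 2, the estimated weights converge uniformly to $w(X_{1i},X_{2i})$. The sample moment and its derivative therefore converge uniformly in $\theta$ to their expectations under $F$. It follows that $\hat\theta$ is consistent. With probability tending to one, it is interior and the sample Jacobian is nonsingular, so it is an exact root. A mean value expansion gives
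$$\hat\theta-\theta_0=-D^{-1}(\mathbb G_n\chi_1+\mathbb G_r\chi_2)+o_p(n^{-1/2}).$$
The central limit theorem gives the stated limit.

**Step 5** (efficiency). Let $Z_t=S_t$. Multiply the two observed laws by $1+\varepsilon s_1$ and $1+\varepsilon s_2$, where $s_1,s_2$ have mean zero and are smooth functions of the ranks for each value of $W$. Such scores are dense among all square-integrable mean-zero functions.

Let $H_{t,\varepsilon}$ be the perturbed CDF of $X_t$ among date-$t$ recruits. In the new ranks $H_{t,\varepsilon}(X_t)$, the kernels $q_{\zeta,\varepsilon}$ are $C^1$ and uniformly within $O(\varepsilon)$ of $q_\zeta$. By Theorem 2 and Lemma 1, the perturbed laws belong to the model with $I=\mathbb R$. The tangent space is therefore unrestricted.

Expansion (7) applies along this path with remainder $O(\varepsilon^2)$. Moreover,
$$\iint\omega\,q_{\zeta,\varepsilon}=\mathbb E\big[(1+\varepsilon s_1)\,W\zeta\,\omega(H_{1,\varepsilon}(X_1),H_{2,\varepsilon}(X_2))\,\big|\,R_1=1\big].$$
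Differentiating at $\varepsilon=0$ shows that the parameter has derivative
$$-D^{-1}\big(\mathbb E[\chi_1s_1\mid R_1=1]+\mathbb E[\chi_2s_2\mid R_2=1]\big).$$
The influence function in Step 4 is thus a gradient. Because the tangent space is unrestricted, it is the canonical gradient. An estimator that is asymptotically linear in the canonical gradient is regular and efficient (van der Vaart, 1998, Section 25.3). ∎
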